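# A short proof of the Qin–Lawless theorem for empirical likelihood with smooth estimating equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Theorem 1 of Kim, originally due to Qin and Lawless. It states that the maximum empirical likelihood estimator, its Lagrange multiplier and the fitted distribution function are asymptotically normal, that the likelihood ratio statistic has a chi-square limit, and that the estimator is efficient. The proof rests on one equivalence: near the true value, the log likelihood ratio is bounded in probability exactly when the parameter is within $O_p(n^{-1/2})$ of that value. We assume i.i.d. data and estimating functions with a finite nonsingular covariance at the true value. Their derivative must be continuous and integrably dominated, with a mean of full rank. The estimator is the usual local maximizer, or any consistent maximizer over a larger set.

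## 1 Introduction

Empirical likelihood (EL) obtains likelihood-type inference from moment restrictions by reweighting the sample (see [10] for an overview). For general estimating equations its basic limit theorem is due to Qin and Lawless [13]. Kim [6] derives it, as Theorem 1, by treating the EL as a parametric likelihood in the parameter $\theta$ and the Lagrange multiplier $\lambda$, and builds the rest of that paper on it. We prove all parts of this theorem by a simpler argument.

The proofs in [6, 13] first expand the implicit function $\lambda(\theta)$ uniformly on a ball of radius $n^{-1/3}$. They exclude the boundary of the ball by the law of the iterated logarithm, linearize the joint score equations, invert a block matrix, and expand the likelihood again. Third moments and second derivatives are assumed. Newey and Smith [9] avoid second derivatives. They obtain the rates from three lemmas on the dual saddle point problem, under an envelope with more than two moments, and then linearize the joint score equations. Peng and Schick [12] work through a uniform local quadratic expansion, which also covers irregular and estimated constraints not treated here. In [11, Section 5] they give explicit inequalities for the convex hull and the multiplier, which make the usual convex hull assumption redundant.

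We work with the vector $w$ of weights, scaled to have average one. A bound on the log likelihood ratio bounds the Euclidean distances of both $w$ and its coordinatewise reciprocal from $(1,\dots,1)$. The first bound, put into the constraint, gives the rate of $\theta$. The second gives the rate of $\lambda$. Conversely, if $\theta$ has the right rate, a least squares residual is a feasible weight vector with bounded log likelihood ratio. It then suffices to evaluate the likelihood at three points and use Pythagoras' theorem.

This removes the convex hull argument, the uniform estimates on the ball, the iterated logarithm, the score equation in $\theta$, and the Hessian with its block inverse. The only limit theorems needed for Theorem 1 are the weak law of large numbers and the central limit theorem.

Several ingredients are known. The divergence form of the EL is standard [2]. The Euclidean bound on $w$ is Lemma 13 of Duchi, Glynn and Namkoong [4], and we reprove it by their argument. Least squares weights come from Euclidean likelihood [10] and implied probabilities [1]. Namkoong [8] uses these ideas for the likelihood ratio of a function of a mean, and that work is the closest to ours in method. Comparing an estimator with the minimizer of a limiting quadratic is a standard step [16, Theorem 5.23]. The efficiency bound is due to Chamberlain [3], and we reach it through a hardest parametric subfamily in the sense of Stein [14] (see [15] for a related explicit construction). Our contribution is the use of the two weight bounds to obtain Lemma 2, and the resulting proof for overidentified equations. We claim no priority for the weaker hypotheses.

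Section 2 presents the method and the theorem. Section 3 gives a consequence for nuisance parameters. Proofs are in the appendix. Throughout, $\|\cdot\|$ is the Euclidean (Frobenius) norm, and $O_p$ and $o_p$ refer to this norm **even when the dimension grows with $n$**. We write $\mathbf 1=(1,\dots,1)^\top\in R^n$ and $1/w=(1/w_1,\dots,1/w_n)^\top$. Estimators are taken to be measurable, and random quantities need only be defined with probability tending to one.

## 2 Method of weight vectors

Let $z_1,\dots,z_n$ be an i.i.d. sample from a distribution $F_0$ on $R^d$, and let $E$ denote expectation under $F_0$. The estimating function $m(z,\theta)$ takes values in $R^r$, with $\theta\in R^p$ and $r\ge p$. Write $\dot m=\partial m/\partial\theta$.

**Condition 1** $E[m(z,\theta_0)]=0$, and $\Sigma=E[m(z,\theta_0)m^\top(z,\theta_0)]$ is finite and positive definite.

**Condition 2** On a fixed ball about $\theta_0$, $m(z,\cdot)$ is continuously differentiable and $\|\dot m(z,\theta)\|\le A(z)$, where $E[A(z)]<\infty$. The matrix $D=E[\dot m(z,\theta_0)]$ has rank $p$.

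Both conditions follow from the hypotheses of Theorem 1 of [6]. Define

$$
L_E(\theta)=\max\Big\{\prod_{i=1}^n p_i\ \Big|\ \sum p_i\,m(z_i,\theta)=0,\ \sum p_i=1,\ p_i\ge0\Big\},\qquad
\ell(\theta)=-\log\{n^nL_E(\theta)\}, \tag{1}
$$

with $\max\emptyset=0$, so that $0\le \ell(\theta)\le\infty$. Collect the estimating functions in the $r\times n$ matrix

$$
T(\theta)=n^{-1/2}\big(m(z_1,\theta),\dots,m(z_n,\theta)\big),\qquad T=T(\theta_0),\qquad Z=T\mathbf 1 .
$$

For $w\in(0,\infty)^n$ let

$$
\Phi(w)=\sum_{i=1}^n\varphi(w_i),\qquad \varphi(t)=t-1-\log t\ge0 .
$$

The first lemma is deterministic.

**Lemma 1**

*(i) $\ell(\theta)=\inf\{\Phi(w)\mid T(\theta)w=0\}$. If this is finite, it is attained at a unique $w(\theta)$, and $w(\theta)/n$ is the maximizer in (1).*

*(ii) If $\ell(\theta)<\infty$ and $T(\theta)$ has rank $r$, there is exactly one $\lambda=\lambda(\theta)$ with*

$$
\sum_{i=1}^n\frac{m(z_i,\theta)}{1+\lambda^\top m(z_i,\theta)}=0,\qquad 1+\lambda^\top m(z_i,\theta)>0\ \text{ for all } i. \tag{2}
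$$

*It satisfies $1/w(\theta)-\mathbf 1=\sqrt n\,T(\theta)^\top\lambda(\theta)$.*

*(iii) For every $K$ there is a constant $C_K$, independent of $n$, such that $\Phi(w)\le K$ implies*

$$
\|w-\mathbf 1\|^2+\|1/w-\mathbf 1\|^2\le C_K .
$$

The second lemma gives the rates and the expansions together.

**Lemma 2** *Assume Conditions 1 and 2. Let $\theta_n$ be any random sequence that converges to $\theta_0$ in probability, and put $h=\sqrt n(\theta_n-\theta_0)$. Then*

$$
\ell(\theta_n)=O_p(1)\quad\text{if and only if}\quad h=O_p(1).
$$

*In that case, with $u=\Sigma^{-1}(Z+Dh)$,*

$$
\sqrt n\,\lambda(\theta_n)=u+o_p(1),\qquad
w(\theta_n)=\mathbf 1-T^\top u+o_p(1),\qquad
2\ell(\theta_n)=u^\top\Sigma u+o_p(1). \tag{3}
$$

Let $\mathcal B_n=\{\theta\mid\|\theta-\theta_0\|\le n^{-1/3}\}$. A *maximum empirical likelihood estimator* (MELE) is a consistent estimator $\tilde\theta$ that maximizes $L_E$ over some set containing $\mathcal B_n$.

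The local maximizer of [6, Lemma 2] and [13] corresponds to the set $\mathcal B_n$ itself, for which consistency is automatic. Such a maximizer exists for large $n$. Indeed, the feasible points $(\theta,p_1,\dots,p_n)$ with $\theta\in\mathcal B_n$ form a compact set, and if this set is empty then $L_E$ vanishes on $\mathcal B_n$. Put

$$
\tilde\lambda=\lambda(\tilde\theta),\qquad \tilde w=w(\tilde\theta),\qquad
\tilde F_n(x)=\frac1n\sum\tilde w_i1_{[z_i\le x]},\qquad
W_E(\theta)=-2\log\frac{L_E(\theta)}{L_E(\tilde\theta)} .
$$

**Theorem 1** *Assume Conditions 1 and 2, and let $\tilde\theta$ be a MELE. Define*

$$
V=(D^\top\Sigma^{-1}D)^{-1},\qquad U=\Sigma^{-1}(I-DVD^\top\Sigma^{-1}),
$$

$$
B(x)=E[m(z,\theta_0)1_{[z\le x]}],\qquad W(x)=F_0(x)\{1-F_0(x)\}-B(x)^\top UB(x).
$$

*(a) For each $x$, in distribution,*

$$
\sqrt n(\tilde\theta-\theta_0)\to N(0,V),\qquad \sqrt n\,\tilde\lambda\to N(0,U),\qquad
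\sqrt n\{\tilde F_n(x)-F_0(x)\}\to N(0,W(x)).
$$

*The convergence is joint, and the first two limits are independent.*

*(b) $W_E(\theta_0)\to\chi^2_p$ in distribution.*

*(c) $\tilde\theta$ is asymptotically efficient. More precisely, there are distributions $F_\theta$, for $\theta$ near $\theta_0$, with $F_{\theta_0}=F_0$ and $E_{F_\theta}[m(z,\theta)]=0$. This family is differentiable in quadratic mean at $\theta_0$, with score $s(z)=-D^\top\Sigma^{-1}m(z,\theta_0)$ and Fisher information $V^{-1}$. The MELE attains its Cramér–Rao bound $V$, and*

$$
\sqrt n(\tilde\theta-\theta_0)=V\,n^{-1/2}\sum s(z_i)+o_p(1). \tag{4}
$$

**Remark 1** The hypotheses here and in [6] are local, so the maximizer must be localized in some way. For example, if $m$ is periodic in $\theta$, so is $L_E$. Conditions for consistency of the global maximizer are given in [7, 9]. By (a), a maximizer over $\mathcal B_n$ is interior with probability tending to one. The almost sure version of this fact is not needed.

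**Remark 2** Hájek's convolution theorem [16, Theorem 8.8] gives the usual interpretation of (c). It says that in a family differentiable in quadratic mean with nonsingular information $V^{-1}$, the limit law of any regular estimator is $N(0,V)$ convolved with a probability law. Thus no regular estimator improves on $\tilde\theta$, even when the subfamily $\{F_\theta\}$ is known. In [6] efficiency is expressed through a formal information matrix for $(\theta,\lambda)$, and in [13] through semiparametric theory. Lemma A.2, which is not used in the proof of Theorem 1, makes the connection with both formulations.

## 3 Inference with nuisance parameters

Write $\theta=(\theta_1,\theta_2)$, where $\theta_2\in R^{p_2}$ is of interest, and partition $V$ and $J=V^{-1}$ accordingly. In this section all maxima are taken within $\mathcal B_n$. Let $\bar\theta_1(\theta_2)$ maximize $L_E(\cdot,\theta_2)$. The profile and conditional statistics of [6] are

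$$
\overline W_E(\theta_2)=W_E(\bar\theta_1(\theta_2),\theta_2),\qquad W_E(\theta_2|\tilde\theta_1)=W_E(\tilde\theta_1,\theta_2).
$$

**Corollary 1** *Assume Conditions 1 and 2. Let $\theta_{2n}=\theta_{20}+O_p(n^{-1/2})$ and $\delta=\sqrt n(\theta_{2n}-\tilde\theta_2)$. Then*

$$
\sqrt n\{\bar\theta_1(\theta_{2n})-\tilde\theta_1\}=-J_{11}^{-1}J_{12}\delta+o_p(1),
$$

$$
\overline W_E(\theta_{2n})=\delta^\top V_{22}^{-1}\delta+o_p(1),\qquad
W_E(\theta_{2n}|\tilde\theta_1)=\delta^\top J_{22}\delta+o_p(1).
$$

*Hence $\overline W_E(\theta_{20})\to\chi^2_{p_2}$, while $W_E(\theta_{20}|\tilde\theta_1)$ converges in distribution to a sum of independent $\chi^2_1$ variables weighted by the eigenvalues of $J_{22}V_{22}$. Under the orthogonality condition $J_{12}=0$, the two statistics differ by $o_p(1)$.*

**Remark 3** These are the first-order conclusions of Theorems 2 and 3 of [6] (see [5] for general plug-in results). Under orthogonality, Corollary 1 gives $\bar\theta_1-\tilde\theta_1=o_p(n^{-1/2})$. Theorem 3(i) of [6] states the rate $O_p(n^{-1})$. We do not prove that rate, and Example A.1 shows that it needs hypotheses beyond those stated there.

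## 4 Appendix

### 4.1 Proofs for Section 2

**Proof of Lemma 1** (i) The positive solutions of $T(\theta)w=0$ form a convex cone, which is nonempty exactly when $L_E(\theta)>0$. Along a ray,

$$
\Phi(cw)=c\sum w_i-n-n\log c-\sum\log w_i
$$

is smallest when $c\sum w_i=n$. For vectors with sum $n$ we have $\Phi(w)=-\sum\log w_i$, so the problem is (1) with $p_i=w_i/n$. Strict convexity gives uniqueness.

(ii) A feasible $w$ minimizes the convex function $\Phi$ if and only if the gradient $\mathbf 1-1/w$ is orthogonal to the kernel of $T(\theta)$. This means $1/w-\mathbf 1=\sqrt n\,T(\theta)^\top\lambda$ for some $\lambda$. For $w$ of this form, feasibility is (2). The minimizer is unique and $T(\theta)^\top$ is injective, so $\lambda$ is unique.

(iii) Every $w_i$ lies in $\{\varphi\le K\}$, a compact subset of $(0,\infty)$. The ratio $\{(t-1)^2+(1/t-1)^2\}/\varphi(t)$ is bounded there, since it extends continuously to $t=1$ with value 4. Multiply by $\varphi(w_i)$ and sum over $i$. ∎

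From now on we take $\Sigma=I$. This loses nothing, because replacing $m$ by $\Sigma^{-1/2}m$ leaves $L_E$, the weights, $V$, $W(x)$ and $s$ unchanged, and replaces $\lambda$, $u$ and $U$ by $\Sigma^{1/2}\lambda$, $\Sigma^{1/2}u$ and $\Sigma^{1/2}U\Sigma^{1/2}$. The law of large numbers and the central limit theorem now give

$$
TT^\top=I+o_p(1),\qquad \|T\|=O_p(1),\qquad Z\to N(0,I).
$$

**Lemma A.1** *In the setting of Lemma 2, let $G=T(\theta_n)$.*

*(i) If $w$ is any random vector with $w-\mathbf 1=O_p(1)$, then $Gw=Tw+\{D+o_p(1)\}h$.*

*(ii) If $h=O_p(1)$, then $G=T+o_p(1)$ and $GG^\top=I+o_p(1)$, and the longest column of $G$ has length $o_p(1)$.*

**Proof** For integrable $f\ge0$ we have $\max_if(z_i)=o_p(n)$, because $nP(f(z)>\epsilon n)\to0$ for each $\epsilon>0$. Taking $f=\|m(\cdot,\theta_0)\|^2$ shows that the longest column of $T$ has length $o_p(1)$. Taking $f=A$ gives

$$
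\alpha_n^2:=n^{-2}\sum A(z_i)^2\le\Big(n^{-1}\max_i A(z_i)\Big)\Big(n^{-1}\sum A(z_i)\Big)=o_p(1).
$$

By Condition 2, $\|G-T\|\le\alpha_n\|h\|$ with probability tending to one. This proves (ii).

For (i), write $(G-T)w=D_nh$, where

$$
D_n=\int_0^1 n^{-1}\sum w_i\,\dot m\big(z_i,\theta_0+t(\theta_n-\theta_0)\big)\,dt .
$$

For small $\epsilon>0$ let $\omega_\epsilon(z)=\sup_{\|\theta-\theta_0\|\le\epsilon}\|\dot m(z,\theta)-\dot m(z,\theta_0)\|$. When $\|\theta_n-\theta_0\|\le\epsilon$, the Cauchy–Schwarz inequality gives

$$
\Big\|D_n-n^{-1}\sum\dot m(z_i,\theta_0)\Big\|\le\alpha_n\|w-\mathbf 1\|+n^{-1}\sum\omega_\epsilon(z_i). \tag{A.1}
$$

The right side tends in probability to $E[\omega_\epsilon]$, which tends to 0 with $\epsilon$ by dominated convergence. Thus $D_n=D+o_p(1)$. ∎

**Proof of Lemma 2** Write $G=T(\theta_n)$ and $w=w(\theta_n)$. Since $2\varphi(t)\sim(t-1)^2$ as $t\to1$, any random $y\in R^n$ satisfies

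$$
2\Phi(y)=\{1+o_p(1)\}\|y-\mathbf 1\|^2\qquad\text{if }\ \max_i|y_i-1|=o_p(1). \tag{A.2}
$$

*Suppose that $\ell(\theta_n)=O_p(1)$.* Then $w-\mathbf 1=O_p(1)$ by Lemma 1(iii). By Lemma A.1(i) the constraint reads

$$
0=Gw=Z+T(w-\mathbf 1)+\{D+o_p(1)\}h .
$$

The first two terms on the right are $O_p(1)$ and $D$ is injective. Hence $h=O_p(1)$.

*Suppose that $h=O_p(1)$.* Lemma A.1 gives $G\mathbf 1=u+o_p(1)=O_p(1)$, so $b=(GG^\top)^{-1}G\mathbf 1=O_p(1)$. The least squares residual $y=\mathbf 1-G^\top b$ satisfies $Gy=0$. By Lemma A.1(ii), $y-\mathbf 1=O_p(1)$ and $\max_i|y_i-1|=o_p(1)$. So $y$ is positive with probability tending to one, and $\ell(\theta_n)\le\Phi(y)=O_p(1)$ by (A.2).

*Suppose now that both hold.* Then $G$ has rank $r$ with probability tending to one. Put $\kappa=\sqrt n\,\lambda(\theta_n)$. By Lemma 1(ii) and (iii),

$$
v:=1/w-\mathbf 1=G^\top\kappa=O_p(1).
$$

Hence $\kappa=(GG^\top)^{-1}Gv=O_p(1)$, and so $\max_i|v_i|=o_p(1)$ by Lemma A.1(ii). In the identity $w_i=1-v_i+v_i^2/(1+v_i)$, the last terms form a vector of norm at most $\|v\|\max_i|v_i/(1+v_i)|=o_p(1)$. Therefore

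$$
w=\mathbf 1-G^\top\kappa+o_p(1). \tag{A.3}
$$

Multiplying by $G$ gives $0=u-\kappa+o_p(1)$, the first expansion in (3). The second follows from (A.3) and $G=T+o_p(1)$. For the third, (A.2) gives $2\ell(\theta_n)=\|T^\top u\|^2+o_p(1)=\|u\|^2+o_p(1)$. ∎

**Proof of Theorem 1** (a) Since $\Sigma=I$, the matrix $\Pi=DVD^\top$ is the orthogonal projection onto the column space of $D$, and $U=I-\Pi$. Put $\hat h=-VD^\top Z$. For every $h\in R^p$ we have $Z+Dh=UZ+D(h-\hat h)$, and the two terms are orthogonal. Thus

$$
\|Z+Dh\|^2=\|UZ\|^2+\|D(h-\hat h)\|^2. \tag{A.4}
$$

The point $\hat\theta=\theta_0+n^{-1/2}\hat h$ lies in $\mathcal B_n$ with probability tending to one. Lemma 2 at $\hat\theta$ therefore gives

$$
2\ell(\tilde\theta)\le2\ell(\hat\theta)=\|UZ\|^2+o_p(1).
$$

In particular $\ell(\tilde\theta)=O_p(1)$, so (3) also holds at $\tilde\theta$. With $\tilde h=\sqrt n(\tilde\theta-\theta_0)$, it gives

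$$
2\ell(\tilde\theta)=\|UZ\|^2+\|D(\tilde h-\hat h)\|^2+o_p(1).
$$

The last two displays force $\tilde h=\hat h+o_p(1)$. Substituting in (3), we obtain

$$
\tilde h=-VD^\top Z+o_p(1),\qquad \sqrt n\,\tilde\lambda=UZ+o_p(1),\qquad \tilde w=\mathbf 1-T^\top UZ+o_p(1). \tag{A.5}
$$

The first two vectors have jointly normal limits with covariances $V$ and $U$. These limits are independent because $D^\top U=0$.

Next let $f\in R^n$ have coordinates $n^{-1/2}\{1_{[z_i\le x]}-F_0(x)\}$. Then $\|f\|\le1$ and $Tf=B(x)+o_p(1)$. As $\sum\tilde w_i=n$, (A.5) gives

$$
\sqrt n\{\tilde F_n(x)-F_0(x)\}=f^\top\tilde w
=n^{-1/2}\sum\big\{1_{[z_i\le x]}-F_0(x)-B(x)^\top U\,m(z_i,\theta_0)\big\}+o_p(1).
$$

The summands are i.i.d. with mean zero. Since $U^2=U$, their variance is $W(x)$. The central limit theorem, applied to them jointly with $Z$, completes (a).

(b) By Lemma 2 at $\theta_0$,

$$
W_E(\theta_0)=2\ell(\theta_0)-2\ell(\tilde\theta)=\|Z\|^2-\|UZ\|^2+o_p(1)=\|\Pi Z\|^2+o_p(1).
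$$

The projection $\Pi$ has rank $p$, so the limit is $\chi^2_p$.

(c) Equation (4) is the first formula in (A.5), and $E[ss^\top]=D^\top D=V^{-1}$. To construct $F_\theta$ we use a population version of the least squares residual, truncated to keep it positive. Put $X=m(z,\theta_0)$. For $t=\theta-\theta_0\ne0$ put $X_t=X1_{[\|X\|\le\|t\|^{-1/2}]}$, so that $X_t\to X$ in $L^2(F_0)$ as $t\to0$. Since $\|m(z,\theta)-X\|\le A(z)\|t\|$,

$$
\Gamma_t:=E[m(z,\theta)X_t^\top]=E[XX_t^\top]+O(\|t\|^{1/2})\to I .
$$

By dominated convergence, $E[m(z,\theta)]=Dt+o(\|t\|)$. Hence $a_t:=\Gamma_t^{-1}E[m(z,\theta)]=Dt+o(\|t\|)$. Define $f_{\theta_0}=1$ and

$$
f_\theta=\frac{1-X_t^\top a_t}{1-E[X_t]^\top a_t}.
$$

We have $\sup_z|X_t^\top a_t|=O(\|t\|^{1/2})$. So $f_\theta\to1$ uniformly, and $dF_\theta=f_\theta\,dF_0$ is a probability distribution for small $t$. The choice of $a_t$ gives $E_{F_\theta}[m(z,\theta)]=0$.

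Finally, $E[X_t]\to0$, so the denominator is $1+o(\|t\|)$. Thus $f_\theta-1=t^\top s+o(\|t\|)$ in $L^2(F_0)$. Dividing by $\sqrt{f_\theta}+1$, which tends uniformly to 2, gives

$$
\sqrt{f_\theta}-1=\tfrac12t^\top s+o(\|t\|)\quad\text{in }L^2(F_0).
$$

This is differentiability in quadratic mean with score $s$. ∎

### 4.2 Other formulations of efficiency

**Lemma A.2** *Assume the conditions of Theorem 1.*

*(i) Suppose also, as in [6], that the second derivatives of $m$ in $\theta$ are continuous and dominated by $A$ near $\theta_0$. Then the formal information matrix*

$$
I_n=n^{-1}\sum\tilde w_i\,\nabla^2_{\theta,\lambda}\log\{1+\lambda^\top m(z_i,\theta)\}\Big|_{(\tilde\theta,\tilde\lambda)}
$$

*converges in probability to $\begin{pmatrix}0&D^\top\\ D&-\Sigma\end{pmatrix}$. The upper left block of the inverse of this limit is $V$.*

*(ii) Let distributions $Q_n$ and nonrandom points $\theta_n$ satisfy $E_{Q_n}[m(z,\theta_n)]=0$ and $\sqrt n(\theta_n-\theta_0)\to c$. Suppose that $E_{Q_n}\|m(z,\theta_n)\|^2+E\|m(z,\theta_n)\|^2$ is bounded. Let $q_n^2$ and $q_0^2$, with $q_n,q_0\ge0$, be densities of $Q_n$ and $F_0$ with respect to a probability measure $\mu$, and suppose that $\sqrt n(q_n-q_0)\to gq_0/2$ in $L^2(\mu)$. Then $\sqrt n(\tilde\theta-\theta_n)\to N(0,V)$ under sampling from $Q_n$. That is, $\tilde\theta$ is regular along every such sequence.*

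**Proof** (i) With $v_i=\lambda^\top m(z_i,\theta)$ we have

$$
I_n=n^{-1}\sum\big(\tilde w_i^2\,\nabla^2v_i-\tilde w_i^3\,\nabla v_i\nabla v_i^\top\big).
$$

The factors $\tilde w_i$ are uniformly $1+o_p(1)$. Also $n^{-1}\sum\|\nabla^2_\theta v_i\|=O_p(\|\tilde\lambda\|)$ and $n^{-1}\sum\|\nabla_\theta v_i\|^2\le n\|\tilde\lambda\|^2\alpha_n^2=o_p(1)$. By the Cauchy–Schwarz inequality, all terms with a factor $\tilde\lambda$ are negligible. The remaining blocks come from $n^{-1}\sum\dot m(z_i,\tilde\theta)$, which tends to $D$ as in (A.1), and from $T(\tilde\theta)T(\tilde\theta)^\top$, which tends to $\Sigma$. The last claim is the Schur complement formula.

(ii) The functions $m(\cdot,\theta_n)(q_n+q_0)$ are bounded in $L^2(\mu)$ and converge in measure to $2Xq_0$. They therefore converge weakly, and

$$
Dc=\lim\sqrt n\,E[m(z,\theta_n)]=-\lim\int m(\cdot,\theta_n)(q_n+q_0)\sqrt n(q_n-q_0)\,d\mu=-E[Xg].
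$$

By Le Cam's third lemma [16, Example 6.7 and Lemma 25.14], passing from $F_0$ to $Q_n$ shifts the normal limit of a statistic with influence function $\psi$ by $E[\psi g]$. For (4) the shift is $VE[sg]=VD^\top Dc=c$. ∎

### 4.3 Proofs for Section 3

**Proof of Corollary 1** By Lemma 2, (A.4) and (A.5), every random $h=O_p(1)$ satisfies

$$
W_E(\theta_0+n^{-1/2}h)=(h-\tilde h)^\top J(h-\tilde h)+o_p(1).
$$

Write $h-\tilde h=(a,\delta)$. Taking $a=0$ gives the expansion of the conditional statistic. In general the quadratic form equals

$$
\|J_{11}^{1/2}(a+J_{11}^{-1}J_{12}\delta)\|^2+\delta^\top V_{22}^{-1}\delta .
$$

The point with $a=-J_{11}^{-1}J_{12}\delta$ lies in $\mathcal B_n$ with probability tending to one. Comparison with it shows that $\ell=O_p(1)$ at the profile maximizer, so $h=O_p(1)$ there by Lemma 2. The same comparison then forces the first square to be $o_p(1)$ there, which proves the other two expansions.

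At $\theta_{2n}=\theta_{20}$ we have $\delta\to N(0,V_{22})$, and the limit laws follow. If $J_{12}=0$, then $V_{22}^{-1}=J_{22}$. ∎

**Example A.1** Let $m(z,\theta)=z-\theta\in R^2$ and $z=(\varepsilon Y,Y)$. Here $Y$ has a $t_4$ distribution rescaled to variance one, and $\varepsilon$ is an independent fair sign. Then $\theta_0=0$, $E|Y|^3<\infty$ and $\Sigma=J=I$. The hypotheses of Theorem 1 of [6] hold, and the two parameters are orthogonal.

At $\theta_2=0$ the profile weights are the EL weights $w_i=1/(1+\lambda Y_i)$ for the single constraint $E[Y]=0$. They depend only on the $Y_i$. As $\tilde\theta$ is the sample mean with probability tending to one,

$$
S:=n\{\bar\theta_1(0)-\tilde\theta_1\}=\sum(w_i-1)\varepsilon_iY_i=-\lambda\sum\varepsilon_iw_iY_i^2 .
$$

Given the $Y_i$, this sum has variance $\sigma_n^2=\lambda^2\sum w_i^2Y_i^4$ and fourth moment at most $3\sigma_n^4$. By the Paley–Zygmund inequality, $|S|\ge\sigma_n/2$ with conditional probability at least $3/16$.

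Lemma 2 gives $n\lambda^2\to\chi^2_1$ and $\max_i|w_i-1|=o_p(1)$. Also $n^{-1}\sum Y_i^4\to\infty$, because $E[Y^4]=\infty$. Hence $\sigma_n\to\infty$ in probability, and $\bar\theta_1(0)-\tilde\theta_1$ is not $O_p(n^{-1})$.

## References

[1] BACK, K. and BROWN, D. P. (1993). Implied probabilities in GMM estimators. *Econometrica*, **61**, 971–975.

[2] BRONIATOWSKI, M. and KEZIOU, A. (2011). Divergences and duality for estimation and test under moment condition models. arXiv:1002.0730.

[3] CHAMBERLAIN, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics*, **34**, 305–334.

[4] DUCHI, J., GLYNN, P. and NAMKOONG, H. (2016). Statistics of robust optimization: a generalized empirical likelihood approach. arXiv:1610.03425.

[5] HJORT, N. L., MCKEAGUE, I. W. and VAN KEILEGOM, I. (2009). Extending the scope of empirical likelihood. *Annals of Statistics*, **37**, 1079–1111.

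[6] KIM, M.-O. Empirical likelihood inference in the framework of parametric likelihood inference. Manuscript, Cincinnati Children's Medical Center.

[7] LIANG, H. and CHEN, J. (2023). Global consistency of empirical likelihood. arXiv:2303.16410.

[8] NAMKOONG, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.

[9] NEWEY, W. K. and SMITH, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica*, **72**, 219–255.

[10] OWEN, A. B. (2001). *Empirical Likelihood*. Chapman & Hall/CRC.

[11] PENG, H. and SCHICK, A. (2013). Empirical likelihood approach to goodness of fit testing. *Bernoulli*, **19**, 954–981.

[12] PENG, H. and SCHICK, A. (2018). Maximum empirical likelihood estimation and related topics. *Electronic Journal of Statistics*, **12**, 2962–2994.

[13] QIN, J. and LAWLESS, J. (1994). Empirical likelihood and general estimating equations. *Annals of Statistics*, **22**, 300–325.

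[14] STEIN, C. (1956). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp. Math. Statist. Probab.*, **1**. University of California Press.

[15] SUEISHI, N. (2016). A simple derivation of the efficiency bound for conditional moment restriction models. *Economics Letters*, **138**, 57–59.

[16] VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
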